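# On the Number of Hypotheses That Can Be Tested under Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private versions of Fano's lemma limit the number of hypotheses that a differentially private test can tell apart from $n$ samples. We determine the exact exponential growth rate of this number, given how far the hypotheses lie from a common anchor distribution. Under pure privacy, the rate is a known combination of KL divergence and total variation. Under approximate privacy, it is the larger of this rate and the information that survives the corruption of $\ln(1/\delta)/\epsilon$ records. Under zero-concentrated privacy, it is determined by a nonlinear differential equation, and it is always strictly below the bound given by group privacy with a single anchor. Above these rates, the success probability of every private test vanishes. Below them, some family is identified with vanishing error. As an application, we show that learning a $d$-bit parity from uniform examples under $\epsilon$-differential privacy takes exactly $(1+o(1))\,d/\log_2\frac{2}{1+e^{-\epsilon}}$ samples.

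## 1 Introduction

Many lower bounds under differential privacy (Dwork et al., 2006) rest on the difficulty of identifying one hypothesis among many. Acharya et al. (2021) proved a Fano inequality for pure privacy, and Kamath et al. (2022) proved one for zero-concentrated privacy. Lalanne, Garivier and Gribonval (2023) unified such results by coupling the hypotheses and comparing them with a common *anchor*. In doing so, they substantially improved the constants in the exponent. On the algorithmic side, private hypothesis selection (Bun et al., 2019) often matches these bounds up to constant factors.

Without privacy, the constant in Fano's lemma cannot be improved. Hypotheses within KL divergence $D$ of an anchor can be identified with vanishing error only if their number is at most $e^{n(D+o(1))}$, and random coding attains this number (Shannon, 1948). This article asks what the corresponding statement is under privacy: *which quantity replaces the KL divergence when Fano's lemma is required to be exact?* We answer this question for pure, approximate and zero-concentrated privacy.

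The closest exact results concern two hypotheses and pure privacy. Canonne et al. (2019) showed that clipped likelihood ratios give the optimal sample complexity up to constants. Jacobsen et al. (2026, Theorem 2.1) proved that the largest KL divergence between the outputs of an $\epsilon$-private mechanism on $P^{\otimes n}$ and on $Q^{\otimes n}$ is $n(D_\epsilon+o(1))$, where
$$D_\epsilon:=\inf_V\big\{\mathrm{KL}(V\|Q)+\epsilon\,\mathrm{TV}(V,P)\big\}.\tag{1}$$
The same divergence governs private Bernoulli bandits (Azize et al., 2025; Jourdan and Azize, 2025). We show that it is also the answer for exponentially many hypotheses under pure privacy. The other two definitions require a different lower bound technique.

### 1.1 Private Tests and Their Capacity

Let $p_1,\dots,p_N$ be distributions on a Polish space $\mathcal X$. A test is a randomized mechanism that outputs $j\in\{1,\dots,N\}$ with probability $\mathfrak M(j|\mathbf x)$ on the dataset $\mathbf x\in\mathcal X^n$. Its success probability is
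$$\mathrm{Succ}(\mathfrak M):=\frac1N\sum_{j=1}^N\mathbb E_{\mathbf X\sim p_j^{\otimes n}}\,\mathfrak M(j|\mathbf X).$$
Two datasets are neighbors if their Hamming distance $d_{\rm ham}$ is at most one. The test is $(\epsilon,\delta)$-DP if $\mathfrak M(S|\mathbf x)\le e^\epsilon\mathfrak M(S|\mathbf y)+\delta$ for all neighbors and all sets $S$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between the two output distributions is at most $\rho\alpha$ (Bun and Steinke, 2016).

We measure the distance from a hypothesis $p$ to an anchor $q$ by its *profile*
$$I_{p,q}(\kappa):=\inf\{\mathrm{KL}(v\|q):\mathrm{TV}(v,p)\le\kappa\},\qquad\kappa\ge0.$$
Throughout, we fix a pair $(P,Q)$ with $0<\mathrm{KL}(P\|Q)<\infty$, and write $I:=I_{P,Q}$ and $\tau:=\mathrm{TV}(P,Q)$. Thus $I(0)=\mathrm{KL}(P\|Q)$ and $D_\epsilon=\min_\kappa\{I(\kappa)+\epsilon\kappa\}$.

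A family $(p_j)$, on any space, is *$I$-bounded* if some anchor $q$ satisfies $I_{p_j,q}\le I$ for all $j$. It is *exact* if, moreover, each $dp_j/dq$ has the same law under $q$ as $dP/dQ$ has under $Q$. In an exact family, every $f$-divergence from $p_j$ to $q$ equals that from $P$ to $Q$.

**Definition 1.** A sequence of privacy conditions $(\mathcal C_n)$ has *capacity* $C$ if the following two statements hold.

- **(a)** For every $R>C$, the success probability tends to $0$, uniformly over $I$-bounded families with $N\ge e^{nR}$ and tests satisfying $\mathcal C_n$.
- **(b)** For every $R\in(0,C)$, there are exact families with $N\ge e^{nR}$, and tests satisfying $\mathcal C_n$, whose maximal error probability tends to $0$.

Statement (a) is a strong form of Fano's lemma. Statement (b) says that no argument based on the divergences to the anchor can give a better threshold.

### 1.2 A First Example

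For $j\in\mathbb F_2^d$, let $p_j$ be the law of $(u,\langle j,u\rangle)$ with $u$ uniform. Fix the $n$ covariates. Let $\mathbf x_j$ be the dataset labeled by $j$, and let $\mathbf Y$ carry uniformly random labels. Under $(\epsilon,0)$-DP,
$$1=\sum_j\mathbb E\,\mathfrak M(j|\mathbf Y)\ge\sum_j\mathfrak M(j|\mathbf x_j)\,\mathbb E\,e^{-\epsilon d_{\rm ham}(\mathbf x_j,\mathbf Y)}=\Big(\frac{1+e^{-\epsilon}}2\Big)^n\sum_j\mathfrak M(j|\mathbf x_j).$$
Hence $\mathrm{Succ}\le2^{nc_\epsilon-d}$, where $c_\epsilon:=\log_2\frac2{1+e^{-\epsilon}}$. This is the leakage bound of Barthe and Köpf (2011) and Alvim et al. (2011), obtained here from the single anchor $\mathbf Y$.

The computation suggests sampling $j$ with weight $e^{-\epsilon\cdot\#\text{errors}}$. Because of its normalizing constant, however, this exponential mechanism (McSherry and Talwar, 2007) is only guaranteed to be $2\epsilon$-DP. Two questions therefore arise: whether the factor two is necessary, and whether one anchor always gives the right threshold. Both answers turn out to be negative.

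### 1.3 From the Profile to a Path of Distributions

The infimum defining a profile is attained by the clipped densities of Huber (1965). Let $p=g\,q$ have finite KL divergence from $q$. For $0<\kappa\le\mathrm{TV}(p,q)$, define $0<a_\kappa\le1\le b_\kappa$ by
$$\int(a_\kappa-g)_+\,dq=\int(g-b_\kappa)_+\,dq=\kappa,$$
and set
$$g_\kappa:=\min\{\max\{g,a_\kappa\},b_\kappa\},\qquad\sigma(\kappa):=\ln(b_\kappa/a_\kappa).$$
Put $g_0:=g$. For $\kappa\ge\mathrm{TV}(p,q)$, put $g_\kappa:=1$ and $\sigma(\kappa):=0$.

**Lemma 1 (Huber's path).** *The $g_\kappa$ are probability densities, and $\mathrm{TV}(g_\kappa q,g_{\kappa'}q)\le|\kappa-\kappa'|$. For $\kappa>0$,*
$$\int g_\kappa\ln g_\kappa\,dq=I_{p,q}(\kappa),\qquad\int g\ln g_\kappa\,dq=I_{p,q}(\kappa)+\kappa\sigma(\kappa),\qquad|\ln g_\kappa|\le\sigma(\kappa)\le\frac{I_{p,q}(0)}\kappa.$$
*The profile is convex and continuous on $[0,\infty)$, and it has the continuous derivative $-\sigma$ on $(0,\infty)$. It decreases strictly until it reaches $0$ at $\mathrm{TV}(p,q)$.*

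These properties are essentially classical, and Appendix A includes a proof. For $R>0$, we write
$$h_R(\kappa):=(R-I(\kappa))_+.$$

### 1.4 Contributions

Our first result covers pure and approximate privacy. The value $\Delta=\infty$ stands for $\delta=0$, with $I(\infty)=0$.

**Theorem 1 (Capacity under $(\epsilon,\delta)$-DP).** *Let $\epsilon>0$ and $\Delta\in(0,\infty]$. The capacity under $(\epsilon,e^{-n\Delta})$-DP is*
$$\max\{D_\epsilon,\ I(\Delta/\epsilon)\}.$$

For $\delta=0$, the bound of Jacobsen et al. (2026) and the classical Fano lemma already keep the error away from zero above $D_\epsilon$. Theorem 1 shows that this rate is attained, and that the error tends to one above it. For $\delta>0$, it exhibits a phase transition. Allowing $\delta$ brings no gain at all until $I(\Delta/\epsilon)$ exceeds $D_\epsilon$. From that point on, the capacity depends on the privacy parameters only through $\ln(1/\delta)/(n\epsilon)$.

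Our main result concerns zCDP.

**Theorem 2 (Capacity under $\rho$-zCDP).** *Let $r>0$. The equation*
$$\psi'(\kappa)=2\sqrt{r\psi(\kappa)}+I'(\kappa),\qquad\psi(\tau)=0,\tag{2}$$
*has a unique nonnegative solution on $(0,\tau]$, and there is a unique $\kappa_*\in(0,\tau)$ with $\psi(\kappa_*)=r\kappa_*^2$. The capacity under $(r/n)$-zCDP is $I(\kappa_*)$. Furthermore,*
$$I(\kappa_*)<\min_{\kappa\ge0}\{I(\kappa)+r\kappa^2\}.\tag{3}$$

The right side of (3) is the zCDP analogue of (1), and it is the bound that group privacy gives with one anchor. By (3), that bound is never tight. The two capacities tend to $\mathrm{KL}(P\|Q)$ as $\Delta\to0$ and $r\to\infty$, respectively. Both theorems are proved in Appendix B.

Here is the informal reason for (2). Once $\kappa n$ records are corrupted, about $e^{nh_R(\kappa)}$ hypotheses look as plausible as the true one. If the test gives the true one probability $e^{-n\phi(\kappa)}$, it gives these hypotheses total probability about $e^{-n(\phi-h_R)}$. So $\phi$ must stay above $h_R$. Under zCDP, changing one record can shrink an event of probability $e^{-nu}$ by a factor of about $e^{2\sqrt{ru}}$. Applied to the true hypothesis alone, this gives $\phi'\le2\sqrt{r\phi}$, which is group privacy. Applied to all plausible hypotheses together, it gives $\phi'\le2\sqrt{r(\phi-h_R)}$. Equation (2) describes the gap $\phi-h_R$ in the critical case.

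Sections 2 and 3 make this argument rigorous with a chain of anchors, and Section 4 builds a matching test. The test uses random families in general. For parities, it works on the given family.

**Theorem 3 (Parities).** *Let $n\to\infty$ with $d/n\to\varrho$ in the model of Section 1.2. If $\varrho>c_\epsilon$, every $(\epsilon,0)$-DP test has vanishing success probability. If $\varrho<c_\epsilon$, some $(\epsilon,0)$-DP test has vanishing maximal error.*

An upper bound of order $d/\epsilon$ for small $\epsilon$ goes back to Kasiviswanathan et al. (2011). Theorem 3 of Lalanne et al. (2023) gives the necessary condition $\varrho\le\min\{1,2\epsilon/(3\ln2)\}$. At $\epsilon=1$ this is about $0.96$, whereas $c_1\approx0.55$.

Appendix C proves Theorem 3 and treats the three pairs of distributions underlying the examples of Lalanne et al.

**Bernoulli model.** For $P=\mathrm{Ber}(\frac12+\tau)$ and $Q=\mathrm{Ber}(\frac12)$, the fraction of $\mathrm{KL}(P\|Q)$ retained under $(r/n)$-zCDP tends, as $\tau\to0$, to
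$$\frac{4r}{(\sqrt r+\sqrt{r+8})^2}.\tag{4}$$
One anchor gives $r/(r+2)$. At $r=1$, these fractions are $1/4$ and $1/3$.

**Gaussian model.** For $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$, both capacities are attained by families $\mathcal N(\theta_j,\mathrm{Id})$ with $\|\theta_j\|=\mu$, in dimension polynomial in $n$. No family with $\|\theta_j\|\le\mu$ does better, in any dimension.

**Uniform model.** For uniform distributions on subsets of $[0,1]$ of measure $\vartheta\in(0,1)$, the capacity under pure privacy is $-\ln(\vartheta+(1-\vartheta)e^{-\epsilon})$. It is below the non-private value for every $\epsilon$. In general, by convexity, $D_\epsilon=\mathrm{KL}(P\|Q)$ holds exactly when $\epsilon\ge\sigma(0^+)$, the essential oscillation of $\ln(dP/dQ)$ under $Q$.

Theorems 1 and 2 describe the best family with a given profile, and a particular family may be harder to test. We make no claim of computational efficiency.

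## 2 From Testing to a Chain of Anchors

Privacy enters our lower bound only through the following notion.

**Definition 2.** A triple $(k,t,\beta)$ is *admissible* for $\mathcal C$ if, for every test satisfying $\mathcal C$ and all datasets with $d_{\rm ham}(\mathbf x,\mathbf y)\le k$, the set
$$\mathcal B_t(\mathbf x,\mathbf y):=\{j:\mathfrak M(j|\mathbf y)<e^{-t}\mathfrak M(j|\mathbf x)\}$$
has probability at most $\beta$ under $\mathfrak M(\cdot|\mathbf x)$.

Increasing $t$ or $\beta$ preserves admissibility.

**Fact 1 (Group privacy; Dwork and Roth, 2014; Bun and Steinke, 2016).** *Let $d_{\rm ham}(\mathbf x,\mathbf y)\le k$. Under $(\epsilon,\delta)$-DP, $\mathfrak M(S|\mathbf x)\le e^{k\epsilon}\mathfrak M(S|\mathbf y)+ke^{k\epsilon}\delta$ for all $S$. Under $\rho$-zCDP, the Rényi divergence of order $\alpha$ between the outputs is at most $\rho k^2\alpha$.*

**Lemma 2.** *Let $k,u>0$. The triple $(k,\ k\epsilon+\ln2,\ 2ke^{k\epsilon}\delta)$ is admissible for $(\epsilon,\delta)$-DP. The triple $(k,\ \rho k^2+2k\sqrt{\rho u},\ e^{-u})$ is admissible for $\rho$-zCDP.*

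*Proof.* In the first case, Fact 1 gives $\mathfrak M(\mathcal B_t|\mathbf x)\le\frac12\mathfrak M(\mathcal B_t|\mathbf x)+ke^{k\epsilon}\delta$. In the second, Markov's inequality gives $\mathfrak M(\mathcal B_t|\mathbf x)\le e^{(\alpha-1)(\alpha\rho k^2-t)}$. Take $\alpha-1=\sqrt{u/(\rho k^2)}$. ∎

The next result is non-asymptotic. Its proof applies to arbitrary distributions on $\mathcal X^n$.

**Theorem 4 (Chain of anchors).** *Let $J$ be uniform on $\{1,\dots,N\}$. Let $\mathbf Y_0,\dots,\mathbf Y_L$ be random datasets such that $\mathbf Y_0$ follows hypothesis $j$ given $J=j$. Let $(k_\ell,t_\ell,\beta_\ell)_{0\le\ell<L}$ be admissible for $\mathcal C$, and put $\mathbf Y_{L+1}:=\mathbf Y_L$ and $\beta_L:=1$. Suppose that an event $E$ satisfies the following conditions.*

1. *On $E$, $d_{\rm ham}(\mathbf Y_\ell,\mathbf Y_{\ell+1})\le k_\ell$ for all $\ell<L$.*
2. *For each $\ell\le L$, there are $H_\ell\in\mathbb R$ and a probability measure $\mathbb Q_\ell$ such that, for all $j$,*
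$$\mathbb P\big(E,\ J=j,\ (\mathbf Y_\ell,\mathbf Y_{\ell+1})\in\cdot\,\big)\le e^{-H_\ell}\,\mathbb Q_\ell.$$

*Then, for any $T_0$ and with $T_{\ell+1}:=T_\ell+t_\ell$, every test satisfying $\mathcal C$ has*
$$\mathrm{Succ}(\mathfrak M)\le e^{-T_0}+\mathbb P(E^c)+\sum_{\ell=0}^L\beta_\ell\,e^{T_\ell-H_\ell}.\tag{5}$$

*Proof.* Let $\pi_\ell:=\mathfrak M(J|\mathbf Y_\ell)$. Then
$$\mathrm{Succ}=\mathbb E\pi_0\le e^{-T_0}+\mathbb P(E^c)+\mathbb P(E,\ \pi_0\ge e^{-T_0}).$$
On the last event, either $\pi_L\ge e^{-T_L}$, or some $\ell<L$ has $\pi_\ell\ge e^{-T_\ell}$ and $\pi_{\ell+1}<e^{-T_{\ell+1}}$. In the second case, $J\in\mathcal B_{t_\ell}(\mathbf Y_\ell,\mathbf Y_{\ell+1})$ and $1\le e^{T_\ell}\pi_\ell$. For a given $\ell$, this case therefore has probability at most
$$e^{T_\ell-H_\ell}\int_{d_{\rm ham}(\mathbf x,\mathbf y)\le k_\ell}\ \sum_{j\in\mathcal B_{t_\ell}(\mathbf x,\mathbf y)}\mathfrak M(j|\mathbf x)\ d\mathbb Q_\ell(\mathbf x,\mathbf y)\le\beta_\ell e^{T_\ell-H_\ell}.$$
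The first case is bounded in the same way, with a sum over all $j$. ∎

The number $H_\ell$ measures the uncertainty about $J$ that remains after two consecutive anchors are observed. Any $H_\ell\le0$ is valid, with $\mathbb Q_\ell$ the law of the pair. A single anchor corresponds to $L=1$ and $H_0=0$. Longer chains gain because $H_\ell$ becomes positive along the way.

## 3 Lower Bound via Huber's Path

We now move each record along the path of Lemma 1 in small steps. To treat both definitions together, define
$$\lambda(u):=2\sqrt{ru}\quad\text{for }(r/n)\text{-zCDP},\qquad\lambda(u):=\begin{cases}\epsilon,&u<\Delta\\ \infty,&u\ge\Delta\end{cases}\quad\text{for }(\epsilon,e^{-n\Delta})\text{-DP}.$$

**Proposition 1.** *Let $R,\bar\kappa,\zeta>0$. Suppose that a continuously differentiable function $\phi$ and a continuous function $h\le h_R$ on $[0,\bar\kappa]$ satisfy*
$$h(0)=0<\phi(0),\qquad\phi(\bar\kappa)+\zeta\le h(\bar\kappa),\qquad\phi'\ge\zeta+\lambda\big((\phi-h)_++\zeta\big).\tag{6}$$
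*Then the conclusion of (a) holds at rate $R$, with exponential decay in $n$.*

*Proof.* Fix an $I$-bounded family with anchor $q$ and $N\ge e^{nR}$. Let $(g_{j,\kappa})_\kappa$ be the path of $p_j$. Choose $\kappa_{\min}>0$ such that $h\le\zeta/2$ on $[0,\kappa_{\min}]$. Put $s:=\bar\kappa/L$ and $\kappa_\ell:=\ell s$. The integer $L$ will be large, but independent of $n$ and of the family.

*The coupling.* Given $J=j$, the $n$ records follow independent Markov chains. To describe step $\ell$, write $v=g_{j,\kappa_\ell}$ and $v'=g_{j,\kappa_{\ell+1}}$. By Lemma 1, there is a function $0\le\underline v\le\min\{v,v'\}$ with integral $1-s$. The consecutive values $(Z,Z')$ of a record have the following law, with densities taken relative to $q$.

- With probability $1-s$, $Z=Z'$ has density $\underline v/(1-s)$.
- With probability $s$, a *jump* occurs. Then $Z$ and $Z'$ are independent, with densities $(v-\underline v)/s$ and $(v'-\underline v)/s$.

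The marginals are $v$ and $v'$, so the steps can be concatenated.

Define a reference law by replacing the three densities above with $1$. It does not depend on $j$. Keeping the jump indicator as an extra coordinate, the density of the true law relative to the reference law is at most
$$\frac{v(Z)}{1-s}\quad\text{without a jump},\qquad\frac{v(Z)v'(Z')}{s^2}\quad\text{with a jump}.\tag{7}$$

Let $E$ be the event that each step has at most $k:=(1+s)sn$ jumps, and that
$$\sum_{i=1}^n\ln g_{J,\kappa_\ell}(Y_{\ell,i})\le n\big(I(\kappa_\ell)+\zeta/4\big)\qquad\text{for }1\le\ell\le L.$$
Given $J$, these summands are independent, have mean at most $I(\kappa_\ell)$, and are bounded by $I(0)/s$ in absolute value. By Hoeffding's inequality, $\mathbb P(E^c)$ decays exponentially, uniformly over the family.

*The remaining uncertainty.* We check condition 2 with $H_\ell:=n(h(\kappa_\ell)-\zeta/2)$. Only the case $H_\ell>0$ needs an argument. In that case, $\kappa_\ell>\kappa_{\min}$ and $h(\kappa_\ell)\le R-I(\kappa_\ell)$. For $\ell<L$, by (7) and Lemma 1, the logarithm of the density of the whole step is, on $E$, at most
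$$n\Big[I(\kappa_\ell)+\frac\zeta4+\ln\frac1{1-s}+2s\Big(2\ln\frac1s+\frac{I(0)}{\kappa_{\min}}\Big)\Big].$$
For small $s$, this is at most $n(I(\kappa_\ell)+\zeta/2)$. Multiplying by $\mathbb P(J=j)\le e^{-nR}$ and forgetting the indicators gives condition 2. For $\ell=L$, compare the law of $\mathbf Y_L$ directly with $q^{\otimes n}$.

*The privacy cost.* Put $T_\ell:=n\phi(\kappa_\ell)$ and $u_\ell:=(\phi-h)_+(\kappa_\ell)+\zeta$. For small $s$, (6) and the uniform continuity of $\phi'$ give
$$t_\ell:=T_{\ell+1}-T_\ell\ge ns\big(\lambda(u_\ell)+\zeta/2\big).$$
Under zCDP, Lemma 2 with $u=nu_\ell$ gives the threshold $ns[(1+s)\lambda(u_\ell)+r(1+s)^2s]$ and $\beta=e^{-nu_\ell}$. Under DP, it gives the threshold $ns(1+s)\epsilon+\ln2$ and $\beta=2ke^{k\epsilon-n\Delta}$, and (6) forces $u_\ell<\Delta$. In both cases, for small $s$ and large $n$, the triple
$$\big(k,\ t_\ell,\ e^{-n(u_\ell-\zeta/4)}\big)$$
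is admissible. Each term of the sum in (5) with $\ell<L$ is then at most $e^{-n\zeta/4}$. The last term is at most $e^{-n\zeta/2}$, and $e^{-T_0}=e^{-n\phi(0)}$. ∎

## 4 Optimal Private Tests via List Decoding

Our test scores each hypothesis by the distance from the data to a set of typical datasets. Such scores come from the inverse sensitivity mechanism (Asi and Duchi, 2020) and from reductions of privacy to robustness (Hopkins et al., 2023; Asi et al., 2023). Truncating them under approximate privacy is in the spirit of Dwork and Lei (2009). To obtain exact constants, we make the weights almost flat wherever they contribute to the normalizing constant. Normalization then costs a vanishing fraction of the privacy budget.

### 4.1 The mechanism

Let $\mathcal Y$ be a finite set, let $A_1,\dots,A_N\subseteq\mathcal Y^n$, and put $k_j(\mathbf y):=d_{\rm ham}(\mathbf y,A_j)$, which is infinite if $A_j$ is empty. These objects may depend on $n$. We assume the *list bound*
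$$\#\{j:k_j(\mathbf y)\le k\}\le K_n\,e^{nh(k/n)}\qquad\text{for all }\mathbf y\in\mathcal Y^n,\ k\in\{0,\dots,n\},\tag{8}$$
where $K_n$ is polynomial in $n$ and $h:[0,1]\to[0,\infty)$ is a fixed non-decreasing function.

Let $\phi$ be a fixed non-decreasing, $B$-Lipschitz function on $[0,1]$ that vanishes on some interval $[0,\kappa_0]$ with $\kappa_0>0$. With $\eta:=n^{-3/4}$, define
$$w_0:=1,\qquad w_j(\mathbf y):=\exp\Big(n^{1/8}-\eta\,k_j(\mathbf y)-n\phi\big(k_j(\mathbf y)/n\big)\Big),\qquad\mathfrak M(j|\mathbf y):=\frac{w_j(\mathbf y)}{Z(\mathbf y)},$$
where $Z:=\sum_{j\ge0}w_j$. Empty sets get weight zero. The output $0$ is an abstention, which may be relabeled arbitrarily.

**Proposition 2.** *The following statements hold for large $n$.*

1. *If $B<\epsilon$ and $\phi\ge h$, then $\mathfrak M$ is $(\epsilon,0)$-DP.*
2. *Suppose that $B<\epsilon$, that $\phi\ge h$ on $[0,\kappa_1]$, and that $(\phi-h)(\kappa_1)>\Delta$. Reset $w_j(\mathbf y)$ to zero whenever $k_j(\mathbf y)>\kappa_1n$. Then $\mathfrak M$ is $(\epsilon,e^{-n\Delta})$-DP.*
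3. *If $\phi$ is continuously differentiable and $\phi'^2\le4r'(\phi-h)$ for some $r'\in(0,r)$, then $\mathfrak M$ is $(r/n)$-zCDP.*

*In each case, for every fixed $\kappa>0$, we have $\mathfrak M(j|\mathbf y)\to1$ uniformly over the pairs $(j,\mathbf y)$ such that*
$$\mathbf y\in A_j\quad\text{and}\quad k_i(\mathbf y)>\kappa n\ \text{ for all }i\ne j.\tag{9}$$

*Proof.* Fix $\kappa>0$ and group the indices by distance. By (8),
$$\sum_{j:\ \kappa n\le k_j(\mathbf y)\le n}w_j(\mathbf y)\,e^{n(\phi-h)(k_j(\mathbf y)/n)}\le(n+1)K_n\,e^{n^{1/8}-\kappa n^{1/4}}=:\omega.\tag{10}$$
The quantity $\omega$ decays faster than every power of $n$. The factor multiplying a nonzero weight in (10) is at least one. Under (9), we thus have $\mathfrak M(j|\mathbf y)\ge e^{n^{1/8}}/(e^{n^{1/8}}+1+\omega)$, which proves the last claim.

Now take $\kappa=\kappa_0/2$ and fix neighbors $\mathbf y,\mathbf y'$. Call $j$ *near* if $j=0$ or $k_j(\mathbf y)<\kappa n$, and *far* otherwise. A near weight changes by a factor of at most $e^\eta$. Since $Z\ge1$,
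$$Z(\mathbf y)\le e^\eta Z(\mathbf y')+\omega\le e^{2\eta}Z(\mathbf y'),$$
and the same holds with the datasets exchanged.

When both weights of $j$ are nonzero, let $\mathcal L_j:=\ln\frac{\mathfrak M(j|\mathbf y)}{\mathfrak M(j|\mathbf y')}$. For near $j$, we have $|\mathcal L_j|\le3\eta$. For far $j$, we have $|\mathcal L_j|\le B+3\eta$ and
$$\mathcal L_j\le z_j+3\eta,\qquad z_j:=n\big[\phi(k_j(\mathbf y')/n)-\phi(k_j(\mathbf y)/n)\big]_+.$$
This proves statement 1.

For statement 2, it remains to consider the indices with $w_j(\mathbf y)>0=w_j(\mathbf y')$. They satisfy $k_j(\mathbf y)=\lfloor\kappa_1n\rfloor$, where $\kappa_1>\kappa_0$. By (10), their total probability is at most $\omega e^{B-n\Delta}\le e^{-n\Delta}$.

For statement 3, let $t:=\alpha-1>0$ and $\rho':=r'/n$. Take expectations under $\mathfrak M(\cdot|\mathbf y)$. The two output distributions have the same support, so $\mathbb Ee^{-\mathcal L}=1$. Taylor's formula for $x\mapsto e^{tx}-1+t(e^{-x}-1)$ gives
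$$\mathbb Ee^{t\mathcal L}-1\le\frac{t(t+1)}2\,\mathbb E\big[\mathcal L^2\max\{e^{t\mathcal L},e^{-\mathcal L}\}\big].$$
Either $z_j=0$, or $z_j=\phi'(\xi)$ for some $\xi$ with $k_j(\mathbf y)\le n\xi\le k_j(\mathbf y)+1$. As $h$ is non-decreasing, in both cases
$$tz_j\le t^2\rho'+\frac{z_j^2}{4\rho'}\le t^2\rho'+n(\phi-h)\big(k_j(\mathbf y)/n\big)+B.$$
We also have $3t\eta\le1+3t^2\eta^2$. Use $\mathcal L_j^2\le9\eta^2$ for near indices and (10) for far ones. With a constant $K$ depending only on $B$, we obtain
$$\begin{aligned}\mathbb Ee^{t\mathcal L}&\le1+Kt(t+1)(\eta^2+\omega)\,e^{t^2(\rho'+3\eta^2)}\\&\le\exp\Big(t(t+1)\big[\rho'+3\eta^2+K(\eta^2+\omega)\big]\Big).\end{aligned}$$
The bracket does not depend on $t$ and equals $r'/n+o(1/n)$. For large $n$, the Rényi divergence $t^{-1}\ln\mathbb Ee^{t\mathcal L}$ is therefore at most $\alpha r/n$ for all $\alpha>1$ simultaneously. ∎

### 4.2 Random families

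We obtain (8) by random coding, as in classical list decoding (Elias, 1957). The difficulty is that (8) must hold for every dataset, including degenerate ones with repeated records. We handle these by expanding a product over subsamples and keeping only the non-degenerate terms. The expansion is borrowed from the tail bounds of Schmidt et al. (1995).

Let $\nu$ be the law of $dP/dQ$ under $Q$. For $c\in(0,\tau]$, put $f_c(v):=\ln\min\{\max\{v,a_c\},b_c\}$, with the clipping levels of $(P,Q)$. This function is bounded and continuous, and $\int e^{f_c}\,d\nu=1$.

**Definition 3.** An *ensemble* consists, for each $n$, of:

- a random parameter $\theta$ indexing distributions $p_\theta$ that are exact relative to one anchor;
- a rounding of records to a finite set $\mathcal Y$, with $\ln|\mathcal Y|$ at most polynomial in $n$;
- functions $G_\theta:\mathcal Y\to[0,\infty)$;
- a deterministic class of *good* tuples of at most $n$ points of $\mathcal Y$, closed under taking subtuples.

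We require two properties.

- **(E1)** There are probability measures $\nu_n$, converging weakly to $\nu$, such that the law of $(G_\theta(y_i))_{i\le s}$ is at most $2\nu_n^{\otimes s}$ for every good tuple $(y_1,\dots,y_s)$.
- **(E2)** Draw $\theta$, and let $\mathbf Y$ be a rounded sample from $p_\theta^{\otimes n}$. Then $\mathbf Y$ is good with probability tending to one. Moreover, $\frac1n\sum_if_c(G_\theta(Y_i))\to I(c)+c\sigma(c)$ in probability for each $c$.

**Lemma 3.** *Every pair $(P,Q)$ has an ensemble.*

*Proof.* Let $g$ be the quantile function of $\nu$ on $[0,1)$, extended periodically. Put $m:=n^3$, let $q$ be uniform on $\{1,\dots,m\}\times[0,1)$, and draw $\theta$ uniformly from $[0,1)^m$. Give $p_\theta$ the density $G_\theta(u,x):=g(x+\theta_u)$. Round $x$ down to a multiple of $1/m$, and call a tuple good if its first coordinates are distinct. Then (E1) holds with $\nu_n=\nu$.

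A sample is good with probability at least $1-1/n$. Before rounding, the variables $x_i+\theta_{u_i}$ modulo one are i.i.d. with density $g$. Since $f_c\circ g$ is bounded and almost everywhere continuous, rounding changes each summand in (E2) by $o(1)$ in $L^1$. The law of large numbers and Lemma 1 conclude the proof. ∎

**Proposition 3.** *Let $0<R<R'<I(0)$. For large $n$, every ensemble contains a family of size $N=2\lceil e^{nR}\rceil$, with sets $A_j$, such that (8) holds with $h=h_{R'}$. Furthermore, for some fixed $\kappa>0$, a uniform index $J$ and a rounded sample from $p_J^{\otimes n}$ satisfy (9) with probability tending to one.*

*Proof.* Put $\zeta:=(R'-R)/4$. By Lemma 1, $I$ is the supremum of its tangents at points of $(0,\tau]$. By compactness, some finite set $\mathcal K\subset(0,\tau]$ satisfies
$$\max_{c\in\mathcal K}\{I(c)-\sigma(c)(x-c)\}\ge I(x)-\zeta\qquad\text{for all }x\in[0,1].$$
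Let $A_\theta$ be the set of good $\mathbf x\in\mathcal Y^n$ such that $\frac1n\sum_if_c(G_\theta(x_i))\ge I(c)+c\sigma(c)-\zeta$ for all $c\in\mathcal K$.

Fix any $\mathbf y\in\mathcal Y^n$ and $c\in\mathcal K$. Define
$$W_i:=\frac{e^{f_c(G_\theta(y_i))}}{a_c}\in[1,e^{\sigma(c)}],\qquad F:=\sum_{S\subseteq\{1,\dots,n\}:\ \mathbf y_S\text{ good}}\ \prod_{i\in S}(W_i-1).$$
All terms are nonnegative. By (E1), for large $n$,
$$\mathbb E_\theta F\le2\Big(a_c^{-1}\int e^{f_c}\,d\nu_n\Big)^n\le a_c^{-n}e^{n\zeta}.$$
Suppose that $\mathbf y$ agrees with some $\mathbf x\in A_\theta$ on a set $T$ of at least $n-k$ positions. Every subset of $T$ is then good, so
$$F\ge\prod_{i\in T}W_i\ge a_c^{-n}\exp\big(n(I(c)+c\sigma(c)-\zeta)-k\sigma(c)\big).$$
Markov's inequality, with the best $c\in\mathcal K$, gives
$$\mathbb P_\theta\big(d_{\rm ham}(\mathbf y,A_\theta)\le k\big)\le e^{-n(I(k/n)-3\zeta)}.\tag{11}$$

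Draw $\theta_1,\dots,\theta_N$ independently, and put $A_j:=A_{\theta_j}$. Since $N\le e^{n(R+\zeta)}$ for large $n$, the count in (8) is binomial with mean at most $e^{nh_{R'}(k/n)}$. By Chernoff's bound, a binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. Thus (8) fails with probability at most $(n+1)|\mathcal Y|^n2^{-K_n}$, which vanishes for a suitable polynomial $K_n$.

Finally, choose $\kappa>0$ with $I(\kappa)>R'$. By (E2), a rounded sample from hypothesis $j$ lies in $A_j$ with probability tending to one. The sample is independent of the other parameters. By (11), it lies within distance $\kappa n$ of another $A_i$ with probability at most $e^{n(R'-I(\kappa))}$. The failure probability of (9), averaged over the family, therefore vanishes. By Markov's inequality, some family has both required properties. ∎

## A The profile and the differential equation

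### A.1 Proof of Lemma 1

The integrals defining $a_\kappa$ and $b_\kappa$ are continuous in the clipping level, and strictly monotone wherever they are positive. At level one, both equal $\mathrm{TV}(p,q)$. So the levels are well defined and continuous in $\kappa$, and $\sigma$ decreases strictly to zero.

Clipping adds and removes the same mass, so $g_\kappa$ is a density. For $\kappa<\kappa'\le\mathrm{TV}(p,q)$, passing from $g_\kappa$ to $g_{\kappa'}$ removes mass $\kappa'-\kappa$ from $\{g>1\}$ and adds it on $\{g<1\}$. This gives the bound on total variation.

For $c>0$, we have $\int(g-g_c)\ln g_c\,dq=c\sigma(c)$. The function $\ln g_c$ takes values in an interval of length $\sigma(c)$ containing zero. Hence, whenever $\mathrm{TV}(v,p)\le\kappa$,
$$\mathrm{KL}(v\|q)\ge\int\ln g_c\,dv\ge\int g\ln g_c\,dq-\kappa\sigma(c)=\int g_c\ln g_c\,dq-\sigma(c)(\kappa-c).$$
Taking $\kappa=c$ shows that $g_cq$ attains $I_{p,q}(c)$. The inequality then says that $-\sigma(c)$ is a subgradient at every $c>0$. This gives convexity and, since $\sigma$ is continuous, the derivative. Taking $\kappa=0$ gives $c\sigma(c)\le I_{p,q}(0)$.

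Finally, $g_c$ lies between $g$ and $1$, and it converges almost everywhere to $g$ as $c\to0$. Continuity at zero follows by dominated convergence. ∎

### A.2 The critical solution

With $\chi(u):=\psi(\tau-u)$, equation (2) becomes
$$\chi'(u)=\sigma(\tau-u)-2\sqrt{r\chi(u)_+},\qquad\chi(0)=0.\tag{12}$$
The right side is continuous, so a local solution exists. It is also non-increasing in $\chi$. Solutions are therefore unique forward in time, and they are ordered like their initial values and forcing terms.

We have $0\le\chi\le\int_0^\tau\sigma=I(0)$, so the solution extends to $[0,\tau)$. It cannot vanish at some $u>0$, since its derivative would be positive there and it would be negative just before. The forcing term is increasing, so comparison with time shifts shows that $\chi$ is non-decreasing. Consequently, $\psi(\kappa)-r\kappa^2$ decreases strictly from positive to negative values. This defines $\kappa_*$.

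Put $C:=I(\kappa_*)$ and
$$\phi_*(\kappa):=\begin{cases}r\kappa^2,&0\le\kappa\le\kappa_*,\\ \psi(\kappa)+C-I(\kappa),&\kappa_*\le\kappa\le\tau,\\ C,&\kappa\ge\tau.\end{cases}$$
This function is continuous and satisfies $\phi_*'=2\sqrt{r(\phi_*-h_C)}$ on each piece. Hence $\sqrt{\phi_*}$ is continuously differentiable, with
$$(\sqrt{\phi_*})'=\sqrt{r(1-h_C/\phi_*)},\tag{13}$$
where the ratio is read as zero on $[0,\kappa_*]$. This derivative is positive on $[0,\tau)$.

We can now prove (3). For $\kappa\le\kappa_*$, the inequality $I(\kappa)+r\kappa^2>C$ follows from the strict monotonicity of $I$. For $\kappa>\kappa_*$, (13) gives $r\kappa^2>\phi_*(\kappa)\ge C-I(\kappa)$. The minimum in (3) is attained, so the inequality is strict.

### A.3 Perturbing the critical solution

For $|\gamma|<1$, let $\phi_\gamma:=(1+\gamma)(\sqrt{\phi_*}+\gamma)_+^2$. This function is non-decreasing and continuously differentiable.

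**Lemma 4.** *Let $0<R_-<C<R_+$. For all sufficiently small $|\gamma|$,*
$$\phi_\gamma-h_{R_+}\le\frac{\phi_\gamma'^2}{4r(1+\gamma)}\le\phi_\gamma-h_{R_-}.$$

*Proof.* By (13), the middle term equals $\phi_\gamma-\tilde h$, where $\tilde h:=\phi_\gamma\,h_C/\phi_*\ge0$. On $[0,\kappa_*]$, both $\tilde h$ and $h_{R_-}$ vanish. On $[\kappa_*,\infty)$, we have $\phi_*\ge r\kappa_*^2$, so $\tilde h\to C-I$ uniformly as $\gamma\to0$. In both regions, $h_{R_-}\le\tilde h\le h_{R_+}$ for small $|\gamma|$. ∎

## B Quantitative bounds

For statement (b), fix $R<R'$ below the claimed capacity and take the family of Proposition 3. Rounding does not increase Hamming distances, so it preserves privacy. It is therefore enough to find a function $\phi$ satisfying Proposition 2 with $h=h_{R'}$. The average error then vanishes. Discarding the worse half of the hypotheses, and relabeling their outputs, makes the maximal error vanish too.

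**Proof of Theorem 1.** *Statement (a).* Let $R>\max\{D_\epsilon,I(\Delta/\epsilon)\}$. If the convex function $\kappa\mapsto I(\kappa)+\epsilon\kappa$ has a positive minimizer, call it $\bar\kappa$. Otherwise, choose $\bar\kappa\in(0,\Delta/\epsilon)$ with $I(\bar\kappa)+\epsilon\bar\kappa<R$. In both cases, $\epsilon\bar\kappa<h_R(\bar\kappa)$.

We also have $\epsilon\kappa-h_R(\kappa)<\Delta$ on $[0,\bar\kappa]$. This is clear for $\kappa<\Delta/\epsilon$. For $\Delta/\epsilon\le\kappa\le\bar\kappa$, convexity gives
$$\epsilon\kappa-h_R(\kappa)\le\epsilon\kappa+I(\kappa)-R\le\Delta+I(\Delta/\epsilon)-R<\Delta.$$
Both strict inequalities persist when $h_R$ is replaced by $h(\kappa):=\min\{h_R(\kappa),2\epsilon\kappa\}$. By compactness, $\phi(\kappa):=\zeta+(\epsilon+\zeta)\kappa$ satisfies (6) for small $\zeta$. Proposition 1 applies.

*Statement (b).* Take
$$\phi(\kappa):=(1-\gamma)\,\epsilon\,(\kappa-\gamma)_+\tag{14}$$
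with $\gamma>0$ small. If $R'<D_\epsilon$, then on $[0,1]$,
$$h_{R'}(\kappa)\le\big(\epsilon\kappa-(D_\epsilon-R')\big)_+\le\phi(\kappa),$$
and case 1 of Proposition 2 applies. If $R'<I(\Delta/\epsilon)$, choose $\kappa_1>\Delta/\epsilon$ with $I(\kappa_1)>R'$. Then $h_{R'}$ vanishes on $[0,\kappa_1]$, and $\phi(\kappa_1)>\Delta$ for small $\gamma$. Case 2 applies. ∎

**Proof of Theorem 2.** Appendix A.2 proves the claims about $\psi$ and $\kappa_*$, as well as (3).

*Statement (a).* Lowering $R$ strengthens the claim, so we may assume $C<R<I(0)$. Then $h:=h_R$ vanishes at zero. Take $\gamma>0$ small enough that Lemma 4 holds with $R_+=R$ and that $\phi_\gamma(\tau)<R=h(\tau)$. Choose $\bar\kappa\in(0,\tau)$ with $\phi_\gamma(\bar\kappa)<h(\bar\kappa)$.

We have $\phi_\gamma(0)>0$. On $[0,\bar\kappa]$, the derivative $\phi_\gamma'$ is positive, and it is at least $\sqrt{1+\gamma}\,\lambda((\phi_\gamma-h)_+)$ by Lemma 4. It is therefore strictly larger than $\lambda((\phi_\gamma-h)_+)$. By compactness, (6) holds for small $\zeta$, and Proposition 1 applies.

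*Statement (b).* Take $\gamma<0$ close to zero. Then $\phi_\gamma$ vanishes near the origin. Lemma 4 with $R_-=R'$ gives case 3 of Proposition 2, with $r'=(1+\gamma)r$. ∎

## C Examples of applications

### C.1 Bernoulli model

Put $u:=\tau-\kappa$. Then $I(\kappa)=\mathrm{KL}(\mathrm{Ber}(\frac12+u)\|\mathrm{Ber}(\frac12))$, which is $(2+o(1))u^2$ uniformly as $\tau\to0$. Moreover,
$$4u\le\sigma(\kappa)=\ln\frac{1+2u}{1-2u}\le\frac{4u}{1-4\tau^2}.$$
With a linear forcing term $cu$, the solution of (12) is $w^2u^2$, where $w>0$ solves $2w^2+2\sqrt r\,w=c$. By comparison, $\sqrt{\chi(u)}=(w+o(1))u$ with $w=(\sqrt{r+8}-\sqrt r)/2$. The equation $\sqrt{\chi(u_*)}=\sqrt r(\tau-u_*)$ then gives $u_*/\tau\to\sqrt r/(\sqrt r+w)$. Squaring yields (4).

For one anchor, $\min_u\{2u^2+r(\tau-u)^2\}=2\tau^2\,r/(r+2)$.

### C.2 Gaussian model

Let $\|\theta\|\le\mu$. A Markov kernel maps $(P,Q)$ to $(\mathcal N(\theta,\mathrm{Id}),\mathcal N(0,\mathrm{Id}))$: multiply the observation by $\theta/\mu$ and add Gaussian noise of covariance $\mathrm{Id}-\theta\theta^\top/\mu^2$. By data processing, these families are $I$-bounded.

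To attain the capacities, it suffices to build an ensemble. Let $d:=n^9$. The random parameter is $V\sim\mathcal N(0,\mathrm{Id}_d)$, and its hypothesis is $\mathcal N(\mu V/\|V\|,\mathrm{Id}_d)$. Let $\mathcal Y$ be a $(1/d)$-net of the unit sphere with at most $(3d)^d$ points. Round $x$ to the point of $\mathcal Y$ closest to $x/\|x\|$, and put $G_V(y):=\exp(\mu\langle V,y\rangle-\mu^2/2)$. Call a tuple good if the inner products between its entries at distinct positions are at most $n^{-3}$ in absolute value.

The Gram matrix of a good tuple has its eigenvalues in $[1-n^{-2},1+n^{-2}]$. For $n\ge2$, the density of $(\langle V,y_i\rangle)_i$ relative to $\mathcal N(0,(1+n^{-2})\mathrm{Id})$ is therefore at most
$$\Big(\frac{1+n^{-2}}{1-n^{-2}}\Big)^{n/2}\le2.$$
This proves (E1).

For a sample $X_1,\dots,X_n$, Chebyshev's inequality shows that $\|V\|^2/d$ and all the $\|X_i\|^2/d$ tend to one simultaneously, in probability. For $i\ne l$, we have $\mathbb E\langle X_i,X_l\rangle^2=O(d)$. So all these inner products are at most $dn^{-3}/4$ in absolute value, except with probability $O(n^8/d)$. The rounded sample is thus good with probability tending to one. Finally,
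$$\langle V,Y_i\rangle=\frac{\|V\|}{\|X_i\|}\,\xi_i+O\Big(\frac{\|V\|}d\Big),$$
where the $\xi_i:=\langle V,X_i\rangle/\|V\|$ are i.i.d. with law $P$. The function $x\mapsto f_c(e^{\mu x-\mu^2/2})$ is Lipschitz, so (E2) follows from the law of large numbers.

### C.3 Uniform model and parities

For $P=\mathcal U([0,\vartheta])$ and $Q=\mathcal U([0,1])$, Lemma 1 gives $I(\kappa)=\mathrm{KL}(\mathrm{Ber}(1-\kappa)\|\mathrm{Ber}(\vartheta))$ on $[0,1-\vartheta]$. Minimizing $I(\kappa)+\epsilon\kappa$ gives $D_\epsilon=-\ln(\vartheta+(1-\vartheta)e^{-\epsilon})$. The space in Lemma 3 can be identified with $[0,1)$, and its hypotheses are then uniform on sets of measure $\vartheta$. Parities form an exact family for $\vartheta=1/2$.

**Proof of Theorem 3.** Section 1.2 proves the first claim. For the second, choose $0<\epsilon'<\epsilon''<\epsilon$ with $\varrho<c_{\epsilon'}$. Choose $\kappa\in(0,1/4)$ with $\varrho+H_2(2\kappa)<1$, where $H_2$ is the binary entropy in bits.

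Call a tuple of records *regular* if each of its subtuples, of any size $s$, has covariates of rank at least $\min\{s,d\}-2\sqrt n$. Let $A_j$ be the set of regular datasets labeled by $j$ whose covariates keep rank $d$ after any deletion of at most $2\kappa n$ records.

*The sets are typical.* Let $m:=\min\{s,d\}$. The space $\mathbb F_2^m$ has at most $4\cdot2^{t(m-t)}$ subspaces of dimension $t$. A uniform $s\times d$ matrix, or its transpose, annihilates a given one with probability at most $2^{-tm}$. Its rank is thus at most $m-t$ with probability at most $4\cdot2^{-t^2}$. By a union bound over subtuples, regularity fails with probability at most $4\cdot2^{-3n}$.

The deletion property fails only if some nonzero parity equals one on at most $2\kappa n$ covariates. This has probability at most $2^{d-n+nH_2(2\kappa)}\to0$. Hence $p_j^{\otimes n}(A_j)\to1$, uniformly in $j$.

*The list bound.* By the deletion property, distinct sets $A_j$ are more than $2\kappa n$ apart. Every point of $A_j$ therefore satisfies (9), and the count in (8) is at most one for $k\le\kappa n$.

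For larger $k$, put $z:=e^{\epsilon'}-1$. Let $F_j(\mathbf y)$ be the sum of $z^{|S|}$ over the sets $S$ such that $\mathbf y_S$ is regular and consistent with $j$. If $k_j(\mathbf y)\le k$, all subsets of some set of size $n-k$ contribute, so $F_j(\mathbf y)\ge e^{\epsilon'(n-k)}$. On the other hand, a regular $\mathbf y_S$ is consistent with at most $2^{2\sqrt n}(1+2^{d-|S|})$ parities. Therefore
$$\sum_jF_j(\mathbf y)\le2^{2\sqrt n}\big[(1+z)^n+2^d(1+z/2)^n\big]=2^{2\sqrt n}e^{\epsilon'n}\big[1+2^{d-nc_{\epsilon'}}\big].$$
For large $n$ and $k>\kappa n$, the count in (8) is thus at most $2^{2\sqrt n+1}e^{\epsilon'k}\le e^{\epsilon''k}$.

So (8) holds with $K_n=1$ and $h(x)=\epsilon''x\,\mathbb 1_{x>\kappa}$. For small $\gamma$, the function (14) dominates $h$. Case 1 of Proposition 2 then gives an $(\epsilon,0)$-DP test with vanishing maximal error. ∎
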